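\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}
\title{A Short Proof and a Correction of the Run Length Estimates for the CUSUM Test with Observation-Adjusted Control Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Tang and Han (2023) says that the average run length (ARL) of the CUSUM test with observation-adjusted control limits (CUSUM-OAL) grows exponentially, quadratically or linearly in the control parameter, according to the sign of the drift. We give a short proof of this trichotomy, assuming no differentiability of the control limit. Two of the three original estimates are false as printed, and we prove them with the correct constants: the exact exponent for negative drift and the exact slope for positive drift. The estimate for zero drift is proved in a stronger form, without the logarithmic loss. Normal examples show that both corrections are necessary.
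\end{abstract}

\emph{Keywords}: CUSUM-OAL test, average run length, change detection.

\section{INTRODUCTION}

Sequential tests for a change in distribution go back to Shewhart (1931), and they are usually judged by their mean time to an alarm; see Siegmund (1985) and Basseville and Nikiforov (1993). Let $X_1,X_2,\dots$ be the observations, and let $Z_i=\ln[p_{v_1}(X_i)/p_{v_0}(X_i)]$, where $p_{v_0}$ is the in-control density and $p_{v_1}$ is a reference density. Put
\[
S_0=0,\qquad S_n=\sum_{i=1}^n Z_i,\qquad W_n=\max_{1\le k\le n}(S_n-S_{n-k}).
\]
The CUSUM test $T_C(c)$ of Page (1954) stops as soon as $W_n\ge c$, where $c>0$. Tang and Han (2023) let the limit fall when the recent observations are large. For a decreasing function $g$ and a window length $m$, their CUSUM-OAL test is
\begin{equation}\label{T}
T_C(cg)=\min\{n\ge1:\ W_n\ge cg(\hat Z_n)\},
\end{equation}
where $\hat Z_n$ is the average of the last $\min\{n,m\}$ terms of $Z_1,\dots,Z_n$.

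Their main theorem estimates the ARL of this test as $c\to\infty$. Their argument, the only one we know, linearizes $g$, splits the event of no alarm into four parts, compares several tilted moment-generating functions, and recombines the parts by the association inequality of Esary, Proschan and Walkup (1967). Our purpose is to give a proof that needs none of these steps. The theorem cannot be proved exactly as printed, because two of its constants are wrong. We prove a corrected statement, of at least the same precision, under weaker conditions.

The simplification comes from two observations. First, an alarm forces a sum of three independent variables, each with a tail at most $e^{-r}$, to reach $c$ times the correct exponent. Second, a lower bound for the ARL needs only a survival probability bounded away from zero, so a union bound or Kolmogorov's inequality is enough.

We keep three ingredients of Tang and Han: independent blocks, the central limit step for zero drift, and the combination of the strong law with uniform integrability for positive drift, which follows Gut (1988). Time reversal and piecewise linear paths are standard in the large deviations of queues; see Ganesh \emph{et al}. (2004). The only large deviation theorem used is Cram\'er's theorem on the real line.

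Section 2 treats the two limiting relationships that Tang and Han also state. Section 3 gives the ARL theorem and compares it with the original. Section 4 contains the counterexamples, and Section 5 concludes. The theorems are proved in the Appendix.

\section{TWO CUSUM-OAL TESTS AND THEIR LIMITS}

In this section only, $m=\infty$, so that $\hat Z_n=S_n/n$. Let $\mu_0<0$ be the in-control mean of $Z_1$, and for $r\ge0$ let
\[
T^*(r)=\min\{n\ge1:\ S_n\ge n(\mu_0-r)\}.
\]
Theorem 2 of Tang and Han concerns two families $g_{u,r}$ and $\tilde g_u$. Their arXiv text contains neither the definitions of these families nor a proof. We read them as $g_{u,r}(x)=1-u(x-\mu_0+r)$ and $\tilde g_u(x)=1-u(x-\mu_0)^+$, and use only the following properties as $u\to\infty$:
\begin{align*}
g_{u,r}(x)&\to+\infty\quad(x<\mu_0-r), & g_{u,r}(x)&\to-\infty\quad(x>\mu_0-r),\\
\tilde g_u(x)&=1\quad(x<\mu_0), & \tilde g_u(x)&\to-\infty\quad(x>\mu_0).
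\end{align*}

\begin{theorem}\label{limits}
On every sample path on which $S_n/n\notin\{\mu_0-r,\mu_0\}$ for all $n$, and hence almost surely for independent $Z_i$ without atoms,
\[
\lim_{u\to\infty}T_C(cg_{u,r})=T^*(r),\qquad
\lim_{u\to\infty}T_C(c\tilde g_u)=T_C(c)\wedge T^*(0).
\]
\end{theorem}

\begin{remark}
Some condition on ties is needed. If $Z_1=\mu_0-r$, then $T^*(r)=1$, while the linear family above gives $T_C(cg_{u,r})>1$ for every $u$.
\end{remark}

\section{ESTIMATION AND COMPARISON OF THE ARL}

From now on $a\in(0,\infty)$ is fixed, $m=\lceil ac\rceil$, and $T=T_C(cg)$. The observations are i.i.d.\ with a law $P_v$, which need not be $P_{v_0}$ or $P_{v_1}$. We write $\PP$ and $\EE$ for the corresponding probability and expectation. The mean $\mu=\EE Z_1$ is finite, and the cases $\mu<0$, $\mu=0$, $\mu>0$ are the classes $V^-$, $V^0$, $V^+$ of Tang and Han. We assume:

\medskip
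\noindent\textbf{(I)} $Z_1$ is not constant and $\PP(Z_1>0)>0$.\\
\textbf{(II)} $h(\theta)=\EE e^{\theta Z_1}$ is finite for some $\theta>0$.\\
\textbf{(III)} $g:\mathbb R\to\mathbb R$ is continuous and non-increasing, and $g(0)>0$.
\medskip

\noindent Conditions (I) and (II) are theirs. Their third condition is stronger than ours: $g$ decreases to a zero at some $x^*>0$ and has a bounded continuous second derivative.

For $\mu<0$, define
\[
I(x)=\sup_{\theta\ge0}\{\theta x-\ln h(\theta)\},\qquad
\gamma=\inf_{z>0}\frac{I(z)}{z}.
\]
The function $I$ is non-negative, non-decreasing and convex, and $I(\mu)=0$. We shall see that $\gamma$ is the largest $\theta$ with $h(\theta)\le1$. For $0\le\lambda\le1$ and $y\le0\le x$ with $I(x)<\infty$, put $w=\lambda x+(1-\lambda)y$ and
\begin{equation}\label{F}
F(\lambda,x,y)=a\lambda I(x)+a(1-\lambda)I(y)+\gamma\,[g(w)-a\lambda x]^+ .
\end{equation}
Let $\Gamma$ be the infimum of $F$ over all such triples. One may read $F$ as the cost of an alarm. A fraction $\lambda$ of the window has average $x$ and the rest has average $y$. This sets the limit at $cg(w)$, and any height still missing costs $\gamma$ per unit.

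\begin{theorem}\label{main}
Assume \textup{(I)--(III)} and let $c\to\infty$.

\noindent\textup{(i)} If $\mu<0$, then
\[
\EE T=e^{c\Gamma(1+o(1))},\qquad\text{and}\qquad
0<\min\{aI(0),\gamma g(0)\}\le\Gamma\le\gamma g(\mu).
\]
\textup{(ii)} If $\mu=0$ and $\sigma^2=\EE Z_1^2<\infty$, then for some constant $C>0$,
\[
Cc^2\le\EE T\le(1+o(1))\frac{(cg(0))^2}{\sigma^2(1-\Phi(1))},
\]
where $\Phi$ is the standard normal distribution function.

\noindent\textup{(iii)} If $\mu>0$, then
\[
\frac{\EE T}{c}\to p\,\frac{g(\mu)}{\mu},\qquad\text{where }\ p=\PP\big(g(S_n/n)>0\text{ for all }n\ge1\big).
\]
\end{theorem}

The corresponding result of Tang and Han is called Theorem 3 in their Section 3 and Theorem 1 in their Appendix. Its statement is missing from the arXiv text, but its three conclusions are displayed in the proof. The next two remarks compare them with Theorem \ref{main}.

\begin{remark}
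For $\mu=0$ they give the same upper bound, and the lower bound $(1+o(1))(cg(0))^2/(8\sigma^2\ln c)$. Part (ii) implies both. For $\mu>0$ they give (iii) without the factor $p$. Since $\{g>0\}$ is an interval, $p=1$ if and only if $g(Z_1)>0$ almost surely. When $g(\mu)\ne0$, their formula therefore holds in exactly that case. Their proof assumes that $T\to\infty$, which fails with probability $1-p$.
\end{remark}

\begin{remark}\label{exponent}
For $\mu<0$ their bounds (A.1) amount to (i) with $g(\mu)\theta^*$ in place of $\Gamma$. Here $\kappa=|g'(\mu)|/a$, and $\theta^*>0$ and $t\ge a$ solve $K(\theta^*)=0$, $K'(\theta^*)=g(\mu)$, where
\[
K(\theta)=a\ln\EE e^{\theta[Z_1+\kappa(Z_1-\mu)]}+(t-a)\ln h(\theta).
\]
(In their notation, $t=g(\mu)/u$ and $K=tH_v$.) Example \ref{ex1} shows that each of the two bounds can fail.

Their upper bound does follow from (i) when $g$ is concave. Let $x$ and $z\le x$ be the derivatives of $\ln h$ at $(1+\kappa)\theta^*$ and $\theta^*$. The two equations for $K$ give
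\[
ax+(t-a)z=g(\mu)+g'(\mu)(x-\mu)\ge g(x),\qquad aI(x)+(t-a)I(z)=g(\mu)\theta^*.
\]
The first relation and $g(0)>0$ force $x>0$. Hence $\Gamma\le F(1,x,0)\le aI(x)+(t-a)\gamma z^+\le g(\mu)\theta^*$.
\end{remark}

Theorem \ref{main} includes Page's test: for $g\equiv1$ it gives $\Gamma=\gamma$ and $p=1$. This allows the two tests to be compared. Suppose that $P_{v_0}$ and $P_{v_1}$ are distinct and mutually absolutely continuous. In control we then have $h(1)=1$, and so $\gamma=1$. Let $\Gamma_0$ be the in-control value of $\Gamma$. If $T_C(c_1)$ and $T_C(cg)$ have the same in-control ARL, then $c_1/c\to\Gamma_0$ by (i). By (iii), for every law with $\mu>0$,
\begin{equation}\label{ratio}
\frac{\EE T_C(cg)}{\EE T_C(c_1)}\to\frac{p\,g(\mu)}{\Gamma_0}.
\end{equation}

\section{ILLUSTRATION WITH NORMAL OBSERVATIONS}

We use the model of Tang and Han's Example 1, in which $X_i\sim N(v,1)$ and $Z_i=X_i-1/2$, and we take $a=1$. All the functions $g$ below satisfy their conditions.

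\begin{example}\label{ex1}
Let $v=0$. Then $\mu=-1/2$, $\gamma=1$, and $I(x)=(x+1/2)^2/2$ for $x\ge-1/2$. In Remark \ref{exponent} we have $K(\theta)=-t\theta/2+[(1+\kappa)^2+t-1]\theta^2/2$. If $g(\mu)=3/2$, the two equations give $t=3\ge a$ and
\[
g(\mu)\theta^*=\frac{9}{2(1+\kappa)^2+4}.
\]

For $g(x)=1-x$ this exponent is $3/4$. But $\Gamma=1/2$, because $F(1,1/2,0)=1/2$ and always
\[
F\ge\lambda x+\tfrac12(1-w-\lambda x)=\tfrac12\big(1-(1-\lambda)y\big)\ge\tfrac12 .
\]
So their lower bound is false. This can also be checked without Theorem \ref{main}. Any $m$ consecutive terms with average at least $1/2$ cause an alarm, and disjoint blocks give $\EE T\le m/(1-\Phi(\sqrt m))=e^{c/2+o(c)}$.

Now modify $g$ inside $(-1,0)$, keeping it smooth and strictly decreasing, so that $g(\mu)=3/2$ and $g'(\mu)=-5$. Their exponent becomes $9/76$, whereas $\Gamma\ge\min\{I(0),g(0)\}=1/8$. For this $g$ their upper bound is false.
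\end{example}

\begin{example}
Let $v=1$ and $g(x)=1-x$, so that $\mu=g(\mu)=1/2$. The original formula gives $\EE T/c\to1$. The true limit is $p\le\PP(Z_1<1)=\Phi(1/2)<0.7$. Since $\Gamma_0=1/2$, the limit in (\ref{ratio}) is also $p$. In this example the whole first-order gain over Page's test comes from alarms raised at the start of monitoring.
\end{example}

\section{CONCLUSION}

The results can be summarized in two points.

(1) The exponential, quadratic and linear growth of the ARL follow from two short lemmas and the classical limit theorems and maximal inequalities for i.i.d.\ sums. Only monotonicity and continuity of $g$, with $g(0)>0$, are needed.

(2) The exponent for negative drift is $\Gamma$, and the slope for positive drift contains the probability $p$ of avoiding an early alarm. These replace the constants of Tang and Han. For zero drift the order is exactly $c^2$.

\section*{Appendix: Proofs of Theorems}
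\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{limits}.}
Fix such a path and a time $n$. For all large $u$, the inequality $W_n\ge cg_{u,r}(S_n/n)$ holds if and only if $S_n/n\ge\mu_0-r$. Likewise, for all large $u$, $W_n\ge c\tilde g_u(S_n/n)$ holds if and only if $S_n/n\ge\mu_0$ or $W_n\ge c$. So for every $N$, each test eventually has the same alarm times in $\{1,\dots,N\}$ as its claimed limit. This is convergence in $\{1,2,\dots,\infty\}$.\qed

\bigskip
For Theorem \ref{main}, put
\[
q_n=\PP\big(W_n\ge cg(\hat Z_n)\big),\qquad D_n=\max_{0\le j\le n}|S_j-j\mu|.
\]
By the strong law, $D_n/n\to0$ almost surely.

\begin{lemma}\label{blocks}
For every integer $L\ge m$, we have $\EE T\le L/q_L$ and $\EE T^2\le2(L/q_L)^2$.
\end{lemma}

\begin{proof}
Cut the sequence into blocks of length $L$. At the end of a block, the window lies inside that block, and $W$ is at least the CUSUM statistic of that block alone. So the blocks independently force an alarm, each with probability $q_L$. Thus $T/L$ is at most a geometric variable with parameter $q_L$.
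\end{proof}

\begin{lemma}\label{start}
If $\mu\le0$, there are $\beta,\varepsilon>0$ such that, for all $c$ and $L$,
\[
\PP(T>L)\ge\beta-\PP(D_L>\varepsilon c).
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $g(\delta)>a\delta$. Let $\varepsilon=a\delta/2$, $B=\{S_n\le n\delta\text{ for all }n\}$ and $\beta=\PP(B)$. The walk $S_n-n\delta$ tends to $-\infty$, so it almost surely attains its maximum. It does so at any given time with probability at most $\beta$, and hence $\beta>0$.

On $B\cap\{D_L\le\varepsilon c\}$, every sum of consecutive terms of $Z_1,\dots,Z_L$ is at most $a\delta c\le m\delta$. So $\hat Z_n\le\delta$ for $m\le n\le L$, and $B$ gives the same bound for $n<m$. Therefore $W_n\le a\delta c<cg(\delta)\le cg(\hat Z_n)$ for all $n\le L$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(i).}
We use Cram\'er's theorem in the following form, valid for any i.i.d.\ real variables (Cerf and Petit, 2011). For all real $x$ and all $\theta\ge0$,
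\begin{gather}
\lim_{n\to\infty}\tfrac1n\ln\PP(S_n\ge nx)=\sup_{n\ge1}\tfrac1n\ln\PP(S_n\ge nx)=-I(x),\label{cramer}\\
\ln h(\theta)=\sup_x\{\theta x-I(x)\}.\label{dual}
\end{gather}
By (\ref{dual}), for $\theta\ge0$ we have $h(\theta)\le1$ if and only if $\theta\le\gamma$. Now $h(\theta)<1$ for small $\theta>0$, by (II) and $\mu<0$, and $h(\theta)\to\infty$ as $\theta\to\infty$, by (I). Hence $0<\gamma<\infty$ and $I(0)>0$.

Convexity gives $F\ge aI(w)$, and $I(x)\ge\gamma x$ gives $F\ge\gamma g(w)$. Using the first bound for $w\ge0$ and the second for $w<0$, we get $\Gamma\ge\min\{aI(0),\gamma g(0)\}$. Also $\Gamma\le F(0,0,\mu)=\gamma g(\mu)$.

Reversing the order of $Z_1,\dots,Z_n$ shows that
\begin{equation}\label{rev}
q_n=\PP\Big(\max_{1\le k\le n}S_k\ge cg(S_m/m)\Big),\qquad n\ge m.
\end{equation}

\emph{Lower bound for $\EE T$.} Let $M=\sup_{j\ge0}(S_{m+j}-S_m)\ge0$. For $0\le k\le m$, let $x_k$ be the average of $Z_1,\dots,Z_k$ and $y_k$ that of $Z_{k+1},\dots,Z_m$, an empty average being $0$. Put
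\[
Y_k=kI(x_k)+(m-k)I(y_k)+\gamma M.
\]
For fixed $k$ the three terms are independent, and each exceeds $r\ge0$ with probability at most $e^{-r}$. For the first term, $\{x:kI(x)>r\}$ is empty or an upper half-line, and each $x$ in it has $\PP(x_k\ge x)\le e^{-r}$ by (\ref{cramer}). The second term is treated in the same way. For the third, apply the maximal inequality to the non-negative supermartingale $e^{\gamma(S_{m+j}-S_m)}$. Comparison with a sum of three independent standard exponential variables now gives
\begin{equation}\label{tail}
\PP(Y_k\ge r)\le(1+r+r^2/2)e^{-r}\le(1+r)^2e^{-r}.
\end{equation}

Suppose that the event in (\ref{rev}) occurs. Let $k$ maximize $S_k$ over $0\le k\le m$, and set $(\lambda,x,y)=(k/m,x_k,y_k)$. Then $y\le0\le x$, $w=S_m/m$, and $kx+M\ge cg(w)$. If $I(x)=\infty$, then $Y_k=\infty$. Otherwise, since $m\ge ac$ and $I(x)\ge\gamma x$,
\[
Y_k\ge ac\lambda I(x)+ac(1-\lambda)I(y)+\gamma\big[(k-ac\lambda)x+M\big]\ge cF(\lambda,x,y)\ge c\Gamma.
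\]
The middle step holds because the bracket is non-negative and at least $c(g(w)-a\lambda x)$. Summing (\ref{tail}) over $k$, we obtain
\[
q_n\le Q:=(m+1)(1+c\Gamma)^2e^{-c\Gamma}\qquad\text{for all }n\ge m.
\]
Since $D_m/c\to0$, Lemma \ref{start} gives $\PP(T>m)\ge\beta/2$ for large $c$. Hence $\PP(T>L)\ge\beta/2-LQ$ for all $L$. Taking $L=\lfloor\beta/(4Q)\rfloor$ yields
\[
\EE T\ge(L+1)\PP(T>L)\ge\frac{\beta^2}{16Q}=e^{c\Gamma+o(c)}.
\]

\emph{Upper bound for $\EE T$.} Fix a triple $(\lambda,x,y)$ as in (\ref{F}) and $z>0$ with $I(z)<\infty$. Put
\[
d=[g(w)-a\lambda x]^+,\qquad k=\lceil\lambda m\rceil,\qquad j=\lfloor cd/z\rfloor+1,\qquad L=m+j.
\]
Let the sequence $f_1,\dots,f_L$ consist of $k$ copies of $x$, then $j$ copies of $z$, then $m-k$ copies of $y$. Cut $\{1,\dots,L\}$ after the positions $k$, $k+j$ and $m$. This gives at most four intervals, and $f$ is constant on each. Let $G$ be the event that $\sum Z_i\ge\sum f_i$ on each interval. On $G$, since $x\ge y$ and $z\ge y$,
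\begin{align*}
S_m&\ge kx+(m-k)y\ge mw,\\
S_{k+j}&\ge kx+jz\ge c(a\lambda x+d)\ge cg(w)\ge cg(S_m/m).
\end{align*}
So $q_L\ge\PP(G)$ by (\ref{rev}).

If $I(s)<\infty$, then (\ref{cramer}) gives $\PP(Z_1\ge s)>0$, and so $\ln\PP(S_\ell\ge\ell s)=-\ell I(s)+o(c)$ uniformly in $\ell\le L=O(c)$. By independence of the intervals, $\ln\PP(G)=-kI(x)-jI(z)-(m-k)I(y)+o(c)$. Lemma \ref{blocks} now gives
\[
\limsup_{c\to\infty}\frac{\ln\EE T}{c}\le a\lambda I(x)+a(1-\lambda)I(y)+d\,\frac{I(z)}{z}.
\]
The infimum of the right side over $z$ is $F(\lambda,x,y)$, and the infimum of that is $\Gamma$.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}(ii).}
Take $L=\lceil(cg(0)/\sigma)^2\rceil$, which exceeds $m$ for large $c$. The average $\hat Z_L$ has the law of $S_m/m$, so it tends to $0$ in probability. By the central limit theorem,
\[
q_L\ge\PP\big(S_L/c\ge g(\hat Z_L)\big)\to1-\Phi(1),
\]
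and Lemma \ref{blocks} gives the upper bound.

Next take $L=\lfloor\beta\varepsilon^2c^2/(2\sigma^2)\rfloor$. Kolmogorov's inequality gives $\PP(D_L>\varepsilon c)\le L\sigma^2/(\varepsilon c)^2\le\beta/2$. By Lemma \ref{start}, $\EE T\ge(L+1)\beta/2\ge\beta^2\varepsilon^2c^2/(4\sigma^2)$.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}(iii).}
Since $\mu>0$, we have $|W_n-n\mu|\le2D_n$. Also $|\hat Z_n-\mu|\le2D_n/\min\{n,m\}$. Fix a path with $D_n/n\to0$. For any $n=n(c)\to\infty$ with $n=O(c)$, these bounds give
\begin{equation}\label{lln}
W_n-cg(\hat Z_n)=n\mu-cg(\mu)+o(c).
\end{equation}

Let $A=\{g(S_n/n)>0\text{ for all }n\ge1\}$. Off $A$, some $n$ has $g(S_n/n)\le0$. Then $W_n\ge S_n>0$ by (III), so $T\le n$ as soon as $m\ge n$, and $T/c\to0$.

On $A$, we have $g(\mu)\ge0$ by continuity, and $T\to\infty$ because $cg(\hat Z_n)\to\infty$ for each fixed $n$. Applying (\ref{lln}) with $n=\lceil sc\rceil$, for any $s>g(\mu)/\mu$, gives $\limsup T/c\le g(\mu)/\mu$. We may therefore apply it with $n=T$, which gives $\liminf T/c\ge g(\mu)/\mu$. Hence $T/c\to\mathbf 1_A\,g(\mu)/\mu$ almost surely.

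Finally, let $L=\lceil sc\rceil$ with $s>\max\{a,g(\mu)/\mu\}$. Then $q_L\to1$ by (\ref{lln}), so $\EE(T/c)^2$ is bounded for large $c$ by Lemma \ref{blocks}. Thus $T/c$ is uniformly integrable, and $\EE T/c\to\PP(A)g(\mu)/\mu$.\qed

\end{document}
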